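# The Approximate Carathéodory Problem with Continuous Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\in[2,+\infty[$, any point of a polytope with $\ell_p$-diameter $D_p$ lies within distance $\epsilon$ of a convex combination of $\mathcal O(pD_p^2/\epsilon^2)$ vertices. We ask how many vertices are needed if the weights must depend continuously on the point. For every fixed $p\in\,]1,+\infty[$, we show that continuity multiplies the worst-case cardinality by $\Theta(\ln N)$, where $N$ is the number of vertices. For $p\in[2,+\infty]$, we also determine the dependence on $p$, or on the dimension when $p=+\infty$, up to a factor $\ln\ln N$. The main step is a parametric approximate Carathéodory theorem: a continuous $d$-parameter family of targets has a continuous family of decompositions with cardinality $\mathcal O(d+pD_p^2/\epsilon^2)$, whatever the dimension and the number of vertices. It follows that, for each individual polytope, the cost of continuity is governed by a nonlinear width.

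## 1 Introduction

Let $\mathcal C=\operatorname{conv}\{v_1,\dots,v_N\}\subset\mathbb R^n$ be a polytope, and suppose that we maintain a sparse convex decomposition of a target $x^*$ moving in $\mathcal C$. It is natural to require that vertices enter and leave gradually, i.e., that the weights be continuous functions of $x^*$. In the exact Carathéodory theorem this costs nothing: the barycentric coordinates in a triangulation of $\mathcal C$ are continuous and use at most $n+1$ vertices. Is the same true of the *approximate* Carathéodory theorem?

For a single target and $p\in[2,+\infty[$, accuracy $\epsilon$ in the $\ell_p$-norm can be reached with $\mathcal O(pD_p^2/\epsilon^2)$ vertices [20, 2], and this is optimal [18]. Combettes and Pokutta [8] obtain this bound by running the Frank-Wolfe algorithm on $\frac12\|x-x^*\|_p^2$. Other norms and refinements are treated in [5, 21, 13]. These constructions rely on sampling, rounding, or a linear minimization oracle, and their outputs jump as $x^*$ moves.

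Continuity has mostly been studied in approximation theory. Best and near-best approximation by neural networks cannot in general be continuous [14], while continuous $k$-term schemes attain the optimal rates on classical smoothness classes [10, 11]. Manifold widths [9, 22] measure how well a set can be encoded continuously by $d$ real numbers, with no sparsity required of the decoder. They are bounded by entropy numbers in Hilbert spaces, and the corresponding bounds of [7] in Banach spaces lose a power of $d$. For $p=2$, an upper bound for our problem can be deduced from Carl and Pajor [6]: their theorem gives a linear map of rank $\mathcal O(D_2^2\ln N/\epsilon^2)$ whose fibers in $\mathcal C$ have diameter at most $\epsilon$, and one can triangulate the image. Linear maps do not suffice in general (Remark 6.2). Lastly, products of two logarithms, as in our bound for $p=+\infty$, occur in the Figiel-Lindenstrauss-Milman inequality [12] and in Zhang's recent bounds on the list replicability of sign matrices [23]. The latter problem is a close relative of our width problem for $p=+\infty$ at constant accuracy, and we do not claim to improve on those bounds.

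**Table 1.** Worst-case cardinality for accuracy $\epsilon$, with $q=p/(p-1)$. The range of parameters in the lower bounds involving $N$ is given in Theorem 7.2.

| $\ell_p$-norm | Single target | Continuous weights, lower bound | Continuous weights, upper bound |
|---|---|---|---|
| $p\in[2,+\infty[$ | $\Theta(pD_p^2/\epsilon^2)$ | $\Omega(pD_p^2\ln N/\epsilon^2)$ | $\mathcal O(\min\{p,\ln\ln N\}\,pD_p^2\ln N/\epsilon^2)$ |
| $p\in[2,+\infty[$, $d$ parameters | – | $\Omega(d+pD_p^2/\epsilon^2)$ | $\mathcal O(d+pD_p^2/\epsilon^2)$ |
| $p\in\,]1,2[$ | $\Theta_p((D_p/\epsilon)^q)$ | $\Omega_p((D_p/\epsilon)^q\ln N)$ | $\mathcal O_p((D_p/\epsilon)^q\ln N)$ |
| $p=1$ | $\Theta(n)$ | $\Omega(n)$ | $n+1$ |
| $p=+\infty$ | $\mathcal O(D_\infty^2\ln n/\epsilon^2)$ | $\Omega(D_\infty^2\ln n\ln N/\epsilon^2)$ | $\mathcal O(D_\infty^2\ln n\ln N\ln\ln N/\epsilon^2)$ |

**Contributions.** We prove the bounds in the last two columns of Table 1. A continuous self-map of a simplex that never enlarges supports is surjective, so continuous sparse weights cannot in general be obtained by pruning exact ones. We show that pruning does work when the targets have few parameters, at an additive cost of nine vertices per parameter. We then show that all of $\mathcal C$ can be described continuously, up to $\epsilon$, by few parameters. For this we add an entropy term to the objective of [8] and iterate the resulting proximal map. Our lower bounds apply to every continuous rule, so no continuous variant of the Frank-Wolfe algorithm can keep its cardinality bound.

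**Outline.** Section 2 collects definitions and standard facts. The pruning step is in Section 3 and the reduction to few parameters is in Section 4. We combine them for $p\in[2,+\infty[$ in Section 5 and treat the other norms in Section 6. Section 7 contains the lower bounds. Routine proofs are in Appendix A.

## 2 Notation and definitions

We write $[x]_i$ for the $i$-th entry of $x$, $\|x\|_0$ for its number of nonzero entries, and $\Delta_N$ for the probability simplex in $\mathbb R^N$. The exponent conjugate to $p$ is $q$. Constants in $\mathcal O$ and $\Omega$ are absolute, and those in $\mathcal O_p$ and $\Omega_p$ depend only on $p$. A $\rho$-net of a set is a subset within distance $\rho$ of each of its points.

The vertices of $\mathcal C$ are the columns of $V\in\mathbb R^{n\times N}$. Repetitions are allowed, so we assume $N\ge16$. The $\ell_p$-diameter of $\mathcal C$ is $D_p$, and cardinality bounds are stated for $\epsilon\in\,]0,D_p]$.

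The *continuous cardinality* $\kappa_\epsilon(\mathcal C)$ is the least $k$ for which there is a continuous $\lambda\colon\mathcal C\to\Delta_N$ with
$$\|\lambda(x)\|_0\le k\quad\text{and}\quad\|V\lambda(x)-x\|_p\le\epsilon\qquad\text{for all }x\in\mathcal C.$$
For a compact set $\mathcal X\subset\mathbb R^n$, let $\dim_\epsilon\mathcal X$ be the least $d\ge0$ for which there is a continuous $a\colon\mathcal X\to\mathbb R^d$ such that $a(x)=a(x')$ implies $\|x-x'\|_p<\epsilon$. This is essentially the inverse function of the manifold width. It is translation invariant and monotone under inclusion.

**Fact 2.1** ([8, Lem. 3.1]). *For $p\in[2,+\infty[$, the function $f=\frac12\|\cdot\|_p^2$ is convex and $p$-smooth, i.e., $f(y)\le f(x)+\langle y-x,\nabla f(x)\rangle+\frac p2\|y-x\|_p^2$.*

We use two standard consequences. First,
$$\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge\tfrac1p\|\nabla f(x)-\nabla f(y)\|_q^2.\tag{1}$$
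Second, independent centered random vectors satisfy $\mathbb E\|\sum_tz_t\|_p^2\le p\sum_t\mathbb E\|z_t\|_p^2$.

**Fact 2.2.** *Let $\mathcal X$ be compact, let $a\colon\mathcal X\to\mathbb R^d$ and $g\colon\mathcal X\to\mathbb R^M$ be continuous, and let $\|\cdot\|$ be a norm. Suppose that $a(x)=a(x')$ implies $\|g(x)-g(x')\|<\eta$. Then there is a continuous $b\colon\mathbb R^d\to\operatorname{conv}g(\mathcal X)$ with $\|b(a(x))-g(x)\|<\eta$ for all $x\in\mathcal X$.*

**Fact 2.3** (Mazur map, see [3, Ch. 9]). *Let $\varphi(z)=\operatorname{sign}(z)|z|^{p/2}$ entrywise, and let $\|z\|_p,\|z'\|_p\le1$. If $p\in[2,+\infty[$, then*
$$2^{1-p/2}\|z-z'\|_p^{p/2}\le\|\varphi(z)-\varphi(z')\|_2\le\tfrac p2\|z-z'\|_p.$$
*If $p\in[1,2]$, both inequalities are reversed.*

**Fact 2.4.** *Let $\operatorname{KL}$ denote relative entropy and let $\lambda,\pi$ be probability vectors. Then*
$$\|\lambda-\pi\|_1\le2\|\sqrt\lambda-\sqrt\pi\|_2\le2\sqrt{\operatorname{KL}(\lambda\|\pi)}.$$
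*An event with probability at least $1/2$ under $\lambda^{\otimes m}$ has probability at least $\frac14\exp(-2m\operatorname{KL}(\lambda\|\pi))$ under $\pi^{\otimes m}$.*

## 3 Continuous pruning of a family of decompositions

Let $\mathcal Y=[0,1]^d$. We prune a family of decompositions indexed by $\mathcal Y$ by moving along directions in which a potential has negative curvature. For a single decomposition, such walks are used in algorithmic discrepancy theory [15, 19]. Here the direction must be continuous in the parameter. This can be arranged as soon as there are more than $d$ directions to choose from.

**Lemma 3.1.** *Let $\mathcal Z\subset\mathcal Y$ be compact and let $(Q_y)_{y\in\mathcal Z}$ be a continuous family of symmetric $N\times N$ matrices, each negative definite on some subspace of dimension $d+1$. Then there is a continuous $w\colon\mathcal Z\to\mathbb R^N$ with $\|w(y)\|_2=1$ and $\langle w(y),Q_yw(y)\rangle<0$.*

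*Proof.* By compactness, there is $\beta>0$ such that each $Q_y$ has $d+1$ eigenvalues at most $-2\beta$. Choose a polynomial family $Q'_y$ with $Q_y\preceq Q'_y\preceq Q_y+\beta\,\mathrm{Id}$. Let $P_y$ be the Frobenius projection of $Q'_y$ onto the negative semidefinite cone. Then $y\mapsto P_y$ is Lipschitz, $P_y$ has $d+1$ eigenvalues at most $-\beta$, and $Q_y$ is negative definite on the range of $P_y$.

Let $g$ be a standard Gaussian vector and fix $R>0$. In this paragraph, constants may depend on everything except $t$ and $y$. We have $\mathbb P(\|P_yg\|_2\le t)=\mathcal O(t^{d+1})$. Take a $t$-net of $\mathcal Z$ with $\mathcal O(t^{-d})$ points. If $\|g\|_2\le R$ and $P_yg=0$ for some $y$, then $\|P_{y'}g\|_2=\mathcal O(t)$ at some point $y'$ of the net, which has probability $\mathcal O(t)$. Letting $t\to0$ and then $R\to+\infty$, we see that almost surely $P_yg\ne0$ for all $y$. Take $w(y)=P_yg/\|P_yg\|_2$. ∎

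**Assumption 3.2.** The integer $m$ is at least $d+4$. The function $(y,\lambda)\in\mathcal Y\times\mathbb R_+^N\mapsto\Phi_y(\lambda)$ is continuous, together with its first and second derivatives in $\lambda$. For all $(y,\lambda)$ and all $I\subset\{i\mid[\lambda]_i\le1/m\}$, the Hessian $\nabla^2\Phi_y(\lambda)$ is negative semidefinite on a subspace of $\mathbb R^I$ of dimension at least $|I|/2$.

For $s>0$, we use the concave function
$$\psi_s(\lambda)=\sum_{i=1}^N\frac{[\lambda]_i}{[\lambda]_i+s}$$
as a smooth count of the entries larger than $s$.

**Theorem 3.3.** *Let Assumption 3.2 hold, let $\lambda_0\colon\mathcal Y\to\Delta_N$ be continuous, and let $\zeta>0$. Then there is a continuous $\lambda\colon\mathcal Y\to\Delta_N$ such that, for all $y$,*
$$\|\lambda(y)\|_0\le9m\quad\text{and}\quad\Phi_y(\lambda(y))\le\Phi_y(\lambda_0(y))+\zeta.$$

*Proof.* Let $\mathcal D=\{\lambda\in\mathbb R_+^N\mid\|\lambda\|_1\le2\}$, $\beta=\zeta/16$, and $\Psi_y=\Phi_y-\beta\|\cdot\|_2^2$. Thus $0\le\Phi_y-\Psi_y\le\zeta/4$ on $\mathcal D$. Let $B>0$ bound both the oscillation of $\Psi$ and the operator norm of $\nabla^2\Psi$ on $\mathcal Y\times\mathcal D$. Choose, in this order:

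- $\theta\in\,]0,1/(4N)[$ such that each $\Phi_y$ varies by at most $\zeta/4$ between points of $\mathcal D$ at $\ell_1$-distance at most $3N\theta$;
- $h\in\,]0,\theta/N]$ such that each $\nabla^2\Psi_y$ varies by at most $\beta/2$ in operator norm between points of $\mathcal D$ at $\ell_2$-distance at most $h$;
- an integer $T$ with $T\beta h^2/4>B+1$, and $\eta=\min\{\theta,\zeta/4\}/T$.

We construct continuous maps $\lambda_t\colon\mathcal Y\to\mathbb R^N_+$ for $t\le T$, with $|\|\lambda_t\|_1-1|\le t\eta$. In particular, they take values in $\mathcal D$.

*The direction.* Given $\lambda_t$, let $\mathcal Z_t=\{y\mid\psi_\theta(\lambda_t(y))\ge4m\}$. For $y\in\mathcal Z_t$ and $w\in\mathbb R^N$, define $u$ by $[u]_i=\min\{1,N[\lambda_t(y)]_i/\theta\}[w]_i$. Consider the quadratic form
$$w\mapsto\langle u,\nabla^2\Psi_y\,u\rangle+\beta\|w\|_2^2+\frac B{\eta^2}\Big(\langle u,\nabla\Psi_y\rangle^2+\langle u,\nabla\psi_\theta\rangle^2+\langle u,\mathbf 1\rangle^2\Big),\tag{2}$$
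where the derivatives are taken at $\lambda_t(y)$. It depends continuously on $y$.

Let $I$ index the entries of $\lambda_t(y)$ in $[\theta/N,1/m]$. The smaller entries contribute less than $1$ to $\psi_\theta$ in total, and there are at most $2m-1$ larger entries. Hence $|I|\ge2m$. On $\mathbb R^I$ we have $u=w$, and $\nabla^2\Psi_y\preceq-2\beta\,\mathrm{Id}$ on a subspace of $\mathbb R^I$ of dimension $m$. Intersecting with three hyperplanes shows that (2) is negative definite on a subspace of dimension $m-3\ge d+1$.

Lemma 3.1 provides a continuous unit vector field on $\mathcal Z_t$ making (2) negative. The associated field $u_t$ satisfies $\|u_t\|_2\le1$, and therefore
$$\langle u_t,\nabla^2\Psi_y\,u_t\rangle<-\beta,\qquad|\langle u_t,\nabla\Psi_y\rangle|,\ |\langle u_t,\nabla\psi_\theta\rangle|,\ |\langle u_t,\mathbf 1\rangle|\le\eta.\tag{3}$$

*The step.* On $\mathcal Z_t$, set
$$\gamma_t=h\min\{1,\psi_\theta(\lambda_t)-4m\},\qquad\lambda_{t+1}=\lambda_t+\gamma_tu_t.$$
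On the closed set where $\psi_\theta(\lambda_t)\le4m$, set $\lambda_{t+1}=\lambda_t$ and $\gamma_t=0$. The definitions agree on the overlap, so $\lambda_{t+1}$ is continuous. It is nonnegative because $h\le\theta/N$. By (3), the total weight changes by at most $\eta$. By (3), concavity, and Taylor's formula,
$$\psi_\theta(\lambda_{t+1})\le\psi_\theta(\lambda_t)+\eta,\qquad\Psi_y(\lambda_{t+1})\le\Psi_y(\lambda_t)+\eta-\beta\gamma_t^2/4.\tag{4}$$

*The output.* Suppose that $\psi_\theta(\lambda_T(y))>4m+2$ for some $y$. Since $T\eta\le1$, the first inequality in (4) gives $\gamma_t(y)=h$ for all $t<T$. The second then shows that $\Psi_y$ has decreased by more than $B$, which is impossible.

Hence $\lambda_T(y)$ always has at most $8m+4\le9m$ entries larger than $\theta$. Let $\mu=(\lambda_T-\theta\mathbf 1)_+$. Then $\|\mu-\lambda_T\|_1\le N\theta$ and $|\|\mu\|_1-1|\le2N\theta<1/2$. The map $\lambda=\mu/\|\mu\|_1$ is thus continuous, and $\|\lambda-\lambda_T\|_1\le3N\theta$. Finally,
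$$\Phi_y(\lambda)\le\Psi_y(\lambda_T)+\zeta/2\le\Psi_y(\lambda_0)+T\eta+\zeta/2\le\Phi_y(\lambda_0)+\zeta.\qquad∎$$

We can now prove the parametric approximate Carathéodory theorem. The classical theorem is the case $d=0$.

**Theorem 3.4.** *Let $p\in[2,+\infty[$, let $\xi\colon[0,1]^d\to\mathcal C$ be continuous, and let $m\ge d+4$ be an integer. Then there is a continuous $\lambda\colon[0,1]^d\to\Delta_N$ such that, for all $y$,*
$$\|\lambda(y)\|_0\le9m\quad\text{and}\quad\|V\lambda(y)-\xi(y)\|_p\le5D_p\sqrt{p/m}.$$

*Proof.* Scale so that $D_p=1$. Let $s=1/m$ and $\zeta=p/m$, and let $W_y$ have columns $v_i-\xi(y)$. A triangulation of $\mathcal C$ without new vertices gives a continuous $\lambda_0\colon\mathcal Y\to\Delta_N$ with $W_y\lambda_0(y)=0$. Convolving $f$ with a smooth even density of small support gives a $C^\infty$ convex $p$-smooth function $\tilde f$ with $f\le\tilde f\le f+\zeta$. Set
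$$\Phi_y(\lambda)=\tilde f(W_y\lambda)+8ps^2\psi_s(\lambda).$$

Let $I$ be as in Assumption 3.2. On $\mathbb R^I$, the Hessian of the first term is positive semidefinite with diagonal entries at most $p$. At least half of its eigenvalues are therefore at most $2p$. Moreover,
$$\frac{\mathrm d^2}{\mathrm dt^2}\frac t{t+s}=-\frac{2s}{(t+s)^3}\le-\frac1{4s^2}\qquad\text{for }t\in[0,s],\tag{5}$$
so the Hessian of the second term is at most $-2p\,\mathrm{Id}$ on $\mathbb R^I$. Thus Theorem 3.3 applies. Since $\psi_s(\lambda_0)\le1/s$, its output satisfies $\frac12\|W_y\lambda(y)\|_p^2\le8ps+2\zeta=10p/m$. ∎

## 4 Dimension reduction via an entropic proximal algorithm

**Assumption 4.1.** The set $\mathcal K=\operatorname{conv}\{u_1,\dots,u_M\}\subset\mathbb R^n$ satisfies $\mathcal K=-\mathcal K$, with $M\ge16$ and $\|u_i\|_p\le1$. The $u_i$ are the columns of $U$.

In this section, Assumption 4.1 holds and $p\in[2,+\infty[$. We first move the points of $\mathcal K$ slightly, so that the image has small covering numbers at scales far below the displacement. We then convert these covering numbers into a bound on $\dim_\epsilon\mathcal K$.

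### 4.1 Covering numbers of the iterates

For $\tau>0$ and $x\in\mathbb R^n$, let
$$\Lambda(x)=\operatorname*{arg\,min}_{\lambda\in\Delta_M}\ \tfrac12\|x-U\lambda\|_p^2+\tau H(\lambda),\qquad H(\lambda)=\sum_i[\lambda]_i\ln[\lambda]_i.$$
The minimizer is unique, hence continuous in $x$, and its entries are positive.

> **Algorithm 1** (Entropic proximal algorithm)
> **Input:** $x_0=x\in\mathcal K$, $\tau>0$, an integer $J\ge1$.
> **For** $j=0$ **to** $J-1$: $\ \lambda_{j+1}\leftarrow\Lambda(x_j)$ and $x_{j+1}\leftarrow U\lambda_{j+1}$.

The outputs $\lambda_J(x)$ and $x_J(x)$ are continuous in $x$. Their analysis rests on the stability of $\Lambda$ under sampling.

**Lemma 4.2.** *Let $\lambda\in\Delta_M$ and $x=U\lambda$. Let $\hat x$ be the mean of $m$ independent columns of $U$ drawn according to $\lambda$. Then*
$$\mathbb E\big[\tau\operatorname{KL}(\Lambda(x)\|\Lambda(\hat x))+\|\hat x-x\|_p^2\big]\le8p/m.$$

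*Proof.* For $z\in\mathbb R^n$, let $g(z)=\nabla f(z-U\Lambda(z))$. By optimality, $\tau\ln\Lambda(z)-U^\top g(z)$ is a multiple of $\mathbf 1$. For two points $z,z'$, with the obvious abbreviations, this gives
$$\tau\operatorname{KL}(\Lambda\|\Lambda')+\tau\operatorname{KL}(\Lambda'\|\Lambda)=\langle U\Lambda-U\Lambda',g-g'\rangle.$$
Applying (1) to $z-U\Lambda$ and $z'-U\Lambda'$, we obtain
$$\tau\operatorname{KL}(\Lambda\|\Lambda')+\tfrac1p\|g-g'\|_q^2\le\langle z-z',g-g'\rangle.\tag{6}$$
In particular, $\|g-g'\|_q\le p\|z-z'\|_p$.

Write $\hat x=x+\sum_{t=1}^mz_t$, where the $z_t$ are independent and centered, with $\|z_t\|_p\le2/m$. Since $\hat x-z_t$ is independent of $z_t$,
$$\mathbb E\langle\hat x-x,g(\hat x)-g(x)\rangle=\sum_t\mathbb E\langle z_t,g(\hat x)-g(\hat x-z_t)\rangle\le\frac{4p}m.$$
By (6), this bounds the first term in the statement. Fact 2.1 bounds the second by $4p/m$. ∎

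**Theorem 4.3.** *Let $\delta\in\,]0,1]$ and consider Algorithm 1 with $\tau=\delta^2/(2J\ln M)$. Then $\|x_J(x)-x\|_p\le\delta$ for all $x\in\mathcal K$. Furthermore:*

1. *the set $\{\sqrt{\lambda_J(x)}\mid x\in\mathcal K\}$ has a $2^{1-J}\sqrt{\ln M}$-net in the $\ell_2$-norm;*
2. *the set $\{x_J(x)\mid x\in\mathcal K\}$ has a $2^{1-J}\delta$-net in the $\ell_p$-norm;*

*and both nets have at most $\exp(131(J+1)p/\tau)$ points.*

*Proof.* Fix $x$ and any $\lambda_0\in\Delta_M$ with $U\lambda_0=x$. Comparing $\lambda_{j+1}$ with the feasible point $\lambda_j$ gives
$$\tfrac12\|x_j-x_{j+1}\|_p^2\le\tau\big(H(\lambda_j)-H(\lambda_{j+1})\big).$$
Since $H$ takes values in $[-\ln M,0]$, the Cauchy-Schwarz inequality yields $\|x_J-x\|_p^2\le2J\tau\ln M=\delta^2$.

For the nets, we define a random sequence that does not depend on $x$ and bound from below the probability that it tracks the iterates. Let $\rho_j=4^{-j}\ln M$ and $m_j=\lceil16p/(\tau\rho_{j+1})\rceil$. Then $m_j\rho_j\le64p/\tau+\ln M\le65p/\tau$. Let $\pi_0\in\Delta_M$ be uniform. For $j=0,\dots,J$, let $\hat x_j$ be the mean of $m_j$ independent columns drawn according to $\pi_j$, and set $\pi_{j+1}=\Lambda(\hat x_j)$. Consider the events
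$$\mathcal E_j(x)=\big\{\tau\operatorname{KL}(\lambda_{j+1}\|\pi_{j+1})+\|\hat x_j-x_j\|_p^2\le\tau\rho_{j+1}\big\},$$
where $\lambda_{J+1}=\Lambda(x_J)$.

Condition on a history in which $\mathcal E_0(x),\dots,\mathcal E_{j-1}(x)$ hold. Then $\operatorname{KL}(\lambda_j\|\pi_j)\le\rho_j$, including for $j=0$. If the columns at stage $j$ were drawn according to $\lambda_j$, Lemma 4.2 and Markov's inequality would give $\mathcal E_j(x)$ probability at least $1/2$. By Fact 2.4, its actual conditional probability is at least $\frac14\exp(-2m_j\rho_j)\ge\exp(-131p/\tau)$. Thus, for each $x$, with probability at least $\exp(-131(J+1)p/\tau)$,
$$\|\sqrt{\pi_J}-\sqrt{\lambda_J(x)}\|_2\le2^{-J}\sqrt{\ln M}\quad\text{and}\quad\|\hat x_J-x_J(x)\|_p\le2^{-J}\delta.$$

In either set, points separated by more than twice the corresponding radius give disjoint events. A maximal such separated subset therefore has the claimed size, and it is a net. ∎

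### 4.2 From covering numbers to dimension

The next lemma is the argument of Cohen, DeVore, Petrova, and Wojtaszczyk [7], which combines a random projection with Kirszbraun's theorem. We run it with a large distortion $R$ to gain a factor $\ln R$, in the spirit of [16].

**Lemma 4.4.** *Let $\mathcal S$ be a subset of a Euclidean space with a finite $\rho$-net $\mathcal P$, and let $R\ge e$. Then there is a continuous $F\colon\mathcal S\to\mathbb R^d$, with $d=\lceil4\ln|\mathcal P|/\ln R\rceil$, such that $F(z)=F(z')$ implies $\|z-z'\|_2\le3R^2\rho$.*

**Theorem 4.5.** *For all $\epsilon>0$,*
$$\dim_\epsilon\mathcal K=\mathcal O\!\left(\min\{p,\ln\ln M\}\,\frac{p\ln M}{\epsilon^2}\right).$$

*Proof.* Since $\dim_\epsilon\mathcal K=0$ for $\epsilon>2$, it suffices to prove
$$\dim_\epsilon\mathcal K\le\dim_{2\epsilon}\mathcal K+\mathcal O(Jp\ln M/\epsilon^2)\qquad\text{for }\epsilon\le2\tag{7}$$
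for each of the two values of $J$ below, and to sum a geometric series. Let $a$ be a map realizing $\dim_{2\epsilon}\mathcal K$. We use Theorem 4.3 with $\delta=\epsilon/8$ and Lemma 4.4 with $R=2^{J/8}$. For nets of the size in Theorem 4.3, the map $F$ then has $\mathcal O(p/\tau)=\mathcal O(Jp\ln M/\epsilon^2)$ coordinates.

*First choice: $J=\max\{24,\lceil\log_2\ln M\rceil\}$.* The first net has radius at most $2^{1-J/2}$. Let $a_1(x)=F(\sqrt{\lambda_J(x)})$. If $a_1(x)=a_1(x')$, then Fact 2.4 gives
$$\|\lambda_J(x)-\lambda_J(x')\|_1\le12\cdot2^{-J/4}<1/4.$$
By Fact 2.2, there is a continuous $b$ with $\|\lambda_J(x)-b(a_1(x))\|_1<1/4$. Since $\mathcal K$ is symmetric,
$$r(x)=4U\big(\lambda_J(x)-b(a_1(x))\big)\in\mathcal K.$$
If the map $(a_1,a\circ r)$ takes the same value at $x$ and $x'$, then $\|x_J(x)-x_J(x')\|_p=\frac14\|r(x)-r(x')\|_p<\epsilon/2$. Hence $\|x-x'\|_p<\epsilon$, which proves (7).

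*Second choice: $J=\max\{24,\lceil4p\rceil\}$.* By Fact 2.2, there is a continuous $b$ with values in $\mathcal K$ such that $\|x-b(a(x))\|_p<2\epsilon$. Set
$$r(x)=\frac{x-b(a(x))}2\in\mathcal K,\qquad z(x)=\frac{x_J(r(x))}{2\epsilon}.$$
Then $\|z(x)\|_p\le1$. A subset of a set with a $\rho$-net has a $2\rho$-net of no larger size. By Theorem 4.3, $z(\mathcal K)$ thus has a $2^{-J}$-net of the size stated there, which $\varphi$ maps to a $p2^{-J}$-net of $\varphi(z(\mathcal K))$.

Let $a_2=F\circ\varphi\circ z$. If $a_2(x)=a_2(x')$, then
$$\|\varphi(z(x))-\varphi(z(x'))\|_2\le3p\,2^{-3J/4}<2^{1-2p},$$
so $\|z(x)-z(x')\|_p<1/8$ by Fact 2.3. If also $a(x)=a(x')$, then
$$\|x-x'\|_p=2\|r(x)-r(x')\|_p\le4\delta+4\epsilon\|z(x)-z(x')\|_p<\epsilon.$$
This proves (7) again. ∎

## 5 Application to the approximate Carathéodory problem

Theorem 3.4 turns any continuous encoding of $\mathcal C$ into a sparse one. This determines the continuous cardinality of each polytope, up to constants and to the cost of a single target.

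**Corollary 5.1.** *For $p\in[2,+\infty[$,*
$$\tfrac12\dim_{3\epsilon}\mathcal C\le\kappa_\epsilon(\mathcal C)\le9\dim_{\epsilon/2}\mathcal C+\mathcal O(pD_p^2/\epsilon^2).$$

*Proof.* Let $\lambda$ realize $k=\kappa_\epsilon(\mathcal C)$. A $2k\times N$ Vandermonde matrix $G$ with distinct nodes is injective on vectors with at most $k$ nonzero entries. The fibers of $x\mapsto G\lambda(x)$ therefore have diameter at most $2\epsilon$, which gives the lower bound.

Conversely, let $a$ realize $d=\dim_{\epsilon/2}\mathcal C$, rescaled to take values in $[0,1]^d$. Fact 2.2 gives a continuous $b\colon[0,1]^d\to\mathcal C$ with $\|b(a(x))-x\|_p<\epsilon/2$. Apply Theorem 3.4 to $\xi=b$ with $m=d+4+\lceil100pD_p^2/\epsilon^2\rceil$, and compose the resulting weights with $a$. ∎

**Corollary 5.2.** *For $p\in[2,+\infty[$,*
$$\kappa_\epsilon(\mathcal C)=\mathcal O\!\left(\min\{p,\ln\ln N\}\,\frac{pD_p^2\ln N}{\epsilon^2}\right).$$

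*Proof.* The set $(\mathcal C-v_1)/D_p$ is included in $\mathcal K=\operatorname{conv}\{\pm(v_i-v_1)/D_p\}$, which satisfies Assumption 4.1 with $M=2N$. Combine Theorem 4.5 and Corollary 5.1. ∎

**Remark 5.3.** The bound $\mathcal O(d+pD_p^2/\epsilon^2)$ from Theorem 3.4 is optimal. The second term is needed for a single target [18]. For the first, let $\mathcal C\subset\mathbb R^d$ lie between the $\ell_p$-balls of radii $1/2$ and $1$, and let $\xi$ be a homeomorphism onto $\mathcal C$. For $\epsilon\le1/3$, the Borsuk-Ulam theorem gives $\dim_{3\epsilon}\mathcal C\ge d$, so the cardinality is at least $d/2$.

## 6 The case $p\in[1,2[\,\cup\{+\infty\}$

When $p=1$, a triangulation gives $\kappa_\epsilon(\mathcal C)\le n+1$, and the barycenter of $\Delta_n$ alone requires $(1-\epsilon/2)n$ vertices. When $p=+\infty$, we apply Corollary 5.2 with exponent $2+\ln n$, whose norm is within a factor $e$ of $\|\cdot\|_\infty$.

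**Corollary 6.1.** *For $p=+\infty$ and $n\ge2$, we have $\kappa_\epsilon(\mathcal C)=\mathcal O(D_\infty^2\ln n\ln N\ln\ln N/\epsilon^2)$.*

This is a continuous version of the sparse strategies of [1, 17]. For every payoff matrix in $[-1,1]^{n\times N}$, some continuous self-map of $\Delta_N$ reduces all supports to size $\mathcal O(\ln n\ln N\ln\ln N/\epsilon^2)$ and changes no payoff by more than $\epsilon$.

**Remark 6.2.** Corollary 6.1 cannot be obtained from a linear map with small fibers. Let $H_n$ be a Hadamard matrix and let $\mathcal C$ be the convex hull of its columns and their opposites. Let $A$ have rank at most $n/2$. The rows of $H_n$ are orthogonal, so one of them has a projection $\mu$ onto $\ker(AH_n)$ with $\|\mu\|_2^2\ge n/2$. Then $\|H_n\mu\|_\infty\ge\|\mu\|_2^2\ge\|\mu\|_1/\sqrt2$. Hence $\mathcal C\cap\ker A$ has $\ell_\infty$-diameter at least $\sqrt2$.

When $p\in\,]1,2[$, the function $f$ is not smooth, and we need a different potential.

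**Theorem 6.3.** *Let $p\in\,]1,2[$. Then Theorem 3.4 holds with error $\mathcal O_p(D_pm^{-1/q})$, and*
$$\kappa_\epsilon(\mathcal C)=\mathcal O_p\big((D_p/\epsilon)^q\ln N\big).$$

*Proof.* Scale so that $D_p=1$. We first halve the cardinality of a continuous $\lambda_0\colon\mathcal Y\to\Delta_N$ with $\|\lambda_0(y)\|_0\le18m$. Let $s=1/m$ and $\zeta>0$, and let $W=W_y$ have columns $v_i-V\lambda_0(y)$. Set
$$\Phi_y(\lambda)=\sum_{r=1}^nS_r^{p/2},\qquad S_r=\zeta+[W\lambda]_r^2+16s^2\sum_iW_{ri}^2\frac{[\lambda]_i}{[\lambda]_i+s}.$$

Let $\omega_r=\frac p2S_r^{p/2-1}$. Since $t\mapsto t^{p/2}$ is concave, $\nabla^2\Phi_y\preceq\sum_r\omega_r\nabla^2S_r$. Let $I$ be as in Assumption 3.2, and let $G$ be the restriction of $W^\top\operatorname{diag}(\omega)W$ to $\mathbb R^I$. By (5), $\nabla^2\Phi_y\preceq2G-4\operatorname{diag}(G)$ on $\mathbb R^I$. Write $G=\Sigma G'\Sigma$, where $\Sigma=\operatorname{diag}(G)^{1/2}$ and $G'$ is positive semidefinite with unit diagonal. Then $G'\preceq2\,\mathrm{Id}$ on a subspace of codimension at most $|I|/2$. Its preimage under $\Sigma$ is the subspace required in Assumption 3.2.

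We have $\|W\lambda\|_p^p\le\Phi_y(\lambda)$. By subadditivity of $t\mapsto t^{p/2}$, we also have $\Phi_y(\lambda_0)\le n\zeta^{p/2}+18m(4s)^p$. For small $\zeta$, Theorem 3.3 thus gives a continuous $\lambda$ with cardinality at most $9m$ and $\|V\lambda-V\lambda_0\|_p\le73m^{-1/q}$. Start from an exact continuous decomposition of $\xi$ and apply this step with $2^jm,\dots,2m,m$, where $18\cdot2^jm\ge N$. The errors form a geometric series, which proves the first claim.

Now let $\mathcal K$ satisfy Assumption 4.1 and let $\epsilon\le2$. Let $a$ realize $\dim_{2\epsilon}\mathcal K$, take $b$ from Fact 2.2, and set $z(x)=(x-b(a(x)))/(2\epsilon)$. This point lies in the unit ball and in $\mathcal K/\epsilon$. By Maurey's lemma [20, 5], every point of $\mathcal K$ is within $\mathcal O(k^{-1/q})$ of a mean of $k$ columns of $U$. Hence, for $c=10^{-5}$, the set $z(\mathcal K)$ has a $c$-net with $\exp(\mathcal O_p(\epsilon^{-q}\ln M))$ points.

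By Fact 2.3, $\varphi$ maps this net to a $2\sqrt c$-net of $\varphi(z(\mathcal K))$. Apply Lemma 4.4 with $R=e$. On each fiber of $F\circ\varphi\circ z$, Fact 2.3 gives $\|z(x)-z(x')\|_p\le12e^2\sqrt c<1/2$. Pairing this map with $a$ yields
$$\dim_\epsilon\mathcal K\le\dim_{2\epsilon}\mathcal K+\mathcal O_p(\epsilon^{-q}\ln M).$$
Therefore $\dim_\epsilon\mathcal K=\mathcal O_p(\epsilon^{-q}\ln M)$. We conclude as in Corollaries 5.1–5.2, with the first claim in place of Theorem 3.4. ∎

## 7 Lower bounds

We start from an instance that is hard for a single target and replace each vertex by a cube of dimension $\Theta(\ln N)$. For integers $m,s\ge1$, let
$$\mathcal B=\Big\{z=(z_1,\dots,z_m)\in(\mathbb R^{2s})^m\ \Big|\ \sum_j\|z_j\|_\infty\le1\Big\}.$$
This polytope has $m4^s$ vertices. Call $z\in\partial\mathcal B$ *flat* if, for every $j$, at least half of the entries of $z_j$ have absolute value $\|z_j\|_\infty$. The next lemma is a block version of the Borsuk-Ulam argument used by Siegel [22] for the widths of finite-dimensional balls.

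**Lemma 7.1.** *Let $p\in[1,+\infty]$ and let $A$ be linear, with $\|Az\|_p>\epsilon$ for all flat $z$. Then $\kappa_\epsilon(A\mathcal B)\ge ms/2$.*

*Proof.* Suppose that $k=\kappa_\epsilon(A\mathcal B)<ms/2$. As in Corollary 5.1, there is a continuous $a\colon A\mathcal B\to\mathbb R^{2k}$ whose fibers have diameter at most $2\epsilon$.

For $u\in\mathbb R^{2s}$, let $t(u)$ be the $(s+1)$-th largest absolute value of its entries. The vector $\operatorname{sign}(u)(|u|-t(u)\mathbf 1)_+$ has at most $s$ nonzero entries. Let $\chi(u)\in\mathbb R^s$ be its image under an $s\times2s$ Vandermonde matrix with distinct nodes. Then $\chi$ is continuous and odd, and it vanishes only if $t(u)=\|u\|_\infty$.

The odd map
$$z\mapsto\big(a(Az)-a(-Az),\chi(z_1),\dots,\chi(z_m)\big)$$
sends $\partial\mathcal B$, a sphere of dimension $2ms-1$, to a space of dimension $2k+ms\le2ms-1$. By the Borsuk-Ulam theorem, it has a zero $z$. This point is flat and satisfies $\|2Az\|_p\le2\epsilon$, a contradiction. ∎

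**Theorem 7.2.** *Let $\epsilon\in\,]0,1/100]$. In each case below, there is a polytope $\mathcal C$ with at most $N$ vertices and $D_p=2$ satisfying the stated bound.*

1. *If $p\in\,]1,2[$ and $N\ge\epsilon^{-2q}$, then $\kappa_\epsilon(\mathcal C)=\Omega_p(\epsilon^{-q}\ln N)$.*
2. *If $p\in[2,+\infty[$ and $N\ge(p/\epsilon^2)^2$, then $\kappa_\epsilon(\mathcal C)=\Omega(p\ln N/\epsilon^2)$.*
3. *If $p=+\infty$, $N\ge(\ln n/\epsilon^2)^2$, and $n\ge(\ln N/\epsilon^3)^2$, then $\mathcal C\subset\mathbb R^n$ and $\kappa_\epsilon(\mathcal C)=\Omega(\ln n\ln N/\epsilon^2)$.*

*Proof.* Let $s=\lfloor\log_4\sqrt N\rfloor=\Omega(\ln N)$. In each case we choose $m\le\sqrt N$ and a map $A$ sending the vertices of $\mathcal B$ to unit vectors. We then apply Lemma 7.1 to $\mathcal C=A\mathcal B$.

(1) Take $m=\lfloor(3\epsilon)^{-q}\rfloor$ and $A=(2s)^{-1/p}\,\mathrm{Id}$. For flat $z$, Hölder's inequality gives $\|Az\|_p\ge\frac12m^{-1/q}>\epsilon$.

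For the other cases, let $r=\lfloor(100\epsilon)^{-2}\rfloor$ and $m=\ell r$, where $\ell\ge2$ is an integer. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For all $\alpha\in\mathbb R^m$,
$$\Big\|\sum_j[\alpha]_j\sigma_j\Big\|_{L_\ell}\ge\frac{\|\alpha\|_1}m\Big\|\sum_j\sigma_j\Big\|_{L_\ell}\ge\frac{\|\alpha\|_1}m\sqrt{\frac r3}\,\frac\ell2\ge\frac{\|\alpha\|_1}{4\sqrt r}.\tag{8}$$
The first inequality follows by averaging over permutations of $|\alpha|$. For the second, split the sum into $\ell$ groups of $r$ signs. Each group sum is symmetric with expected absolute value at least $\sqrt{r/3}$. By Jensen's inequality, the norm is at least $\sqrt{r/3}$ times that of a sum of $\ell$ signs, and this sum equals $\ell$ with probability $2^{-\ell}$.

Let $i_1,\dots,i_m$ be uniform in $\{1,\dots,2s\}$, independent of each other and of the signs. Set
$$X_z=\sum_j\sigma_j[z_j]_{i_j},\qquad Y_z=\sum_j|[z_j]_{i_j}|.$$
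We have $|X_z|\le1$ on $\mathcal B$, with equality at the vertices. If $z$ is flat, then $Y_z\in[0,1]$ and $\mathbb EY_z\ge1/2$.

(2) Take $\ell=\lfloor p\rfloor$ and $Az=X_z$, identifying $L_p$ of the finite probability space isometrically with some $(\mathbb R^n,\|\cdot\|_p)$. Applying (8) conditionally on the indices gives $\|Az\|_p\ge\mathbb EY_z/(4\sqrt r)\ge1/(8\sqrt r)>\epsilon$ for flat $z$.

(3) Take $\ell=\lfloor(\ln n)/4\rfloor\ge2$. For flat $z$, we have $\mathbb P(Y_z\ge1/4)\ge1/3$. By hypercontractivity [4], every linear combination $X$ of independent signs satisfies
$$\|X\|_{L_{2\ell}}\le\sqrt{\tfrac{2\ell-1}{\ell-1}}\,\|X\|_{L_\ell}\le\sqrt3\,\|X\|_{L_\ell}.$$
Applying (8) and the Paley-Zygmund inequality to $|X_z|^\ell$, conditionally on the indices, we obtain
$$\mathbb P\Big(|X_z|\ge\frac1{32\sqrt r}\Big)\ge\frac13(1-2^{-\ell})^2\,3^{-\ell}\ge3^{-\ell-2}.$$

Let the rows of $A$ be $n$ independent copies of the linear form $z\mapsto X_z$. In the norm with unit ball $\mathcal B$, the flat vectors have a $1/(64\sqrt r)$-net with at most $(1+128\sqrt r)^{2ms}$ points. Since $\ell3^\ell\le\sqrt n$ and $18rs\ln(1+128\sqrt r)<\ln N/\epsilon^3\le\sqrt n$, we have
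$$n\,3^{-\ell-2}>2ms\ln(1+128\sqrt r).$$
By a union bound, some $A$ satisfies $\|Az\|_\infty\ge1/(32\sqrt r)$ on the whole net. Then $\|Az\|_\infty\ge1/(64\sqrt r)>\epsilon$ for all flat $z$. ∎

## 8 Final remarks

Continuity is free in the exact Carathéodory theorem, but it costs a factor $\Theta(\ln N)$ in the approximate one, for every fixed $p\in\,]1,+\infty[$ and all $N$ beyond a polynomial in $D_p/\epsilon$. The cost comes from the number of parameters needed to describe the targets. For families with $\mathcal O(pD_p^2/\epsilon^2)$ parameters and $p\in[2,+\infty[$, the classical bound still holds.

Two questions remain open. When $p$ is unbounded or infinite, our upper and lower bounds differ by a factor of at most $\mathcal O(\ln\ln N)$. It comes from the number of iterations of Algorithm 1, and we do not know whether it is necessary. Our construction also gives no useful bound on the running time or on the modulus of continuity of the weights. It would be interesting to know how much sparsity is compatible with a given Lipschitz constant.

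## A Additional proofs

*Proof of Fact 2.2.* By compactness, there is $\rho>0$ such that $\|a(x)-a(x')\|_2<\rho$ implies $\|g(x)-g(x')\|<\eta$. Cover $a(\mathcal X)$ by finitely many open balls with radius $\rho$ and centers $a(x_i)$, $i\ge1$. Add the open set $\mathbb R^d\setminus a(\mathcal X)$, associated with an arbitrary $x_0\in\mathcal X$. For a partition of unity $(\chi_i)$ subordinate to this cover, take $b=\sum_i\chi_i\,g(x_i)$. ∎

*Proof of Fact 2.3.* Let $p\ge2$. The left inequality follows by squaring and summing its scalar version. For the right one, Hölder's inequality bounds the derivative of $\varphi\colon\ell_p\to\ell_2$ at $z$ by $\frac p2\|z\|_p^{p/2-1}$, and the unit ball is convex. For $p\le2$, apply the same arguments to $\varphi^{-1}$, whose exponent is $2/p\ge1$. ∎

*Proof of Fact 2.4.* The first inequality is Cauchy-Schwarz. The second follows from $\ln t\ge2(1-t^{-1/2})$. Let $P\ge1/2$ and $Q$ be the probabilities of the event under $\lambda^{\otimes m}$ and $\pi^{\otimes m}$. By the data processing inequality,
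$$m\operatorname{KL}(\lambda\|\pi)\ge P\ln\frac PQ+(1-P)\ln\frac{1-P}{1-Q}\ge\frac12\ln\frac1Q-\ln2.\qquad∎$$

*Proof of Lemma 4.4.* The case $|\mathcal P|=1$ is trivial. Otherwise, let $G$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. For a unit vector $u$, the Chernoff bound for the chi-squared distribution shows that the lower tail of $\|Gu\|_2^2$ at $t<1$ and its upper tail at $t>1$ are at most $(te^{1-t})^{d/2}$. For $t=R^{\pm2}$, this is at most $(e/R^2)^{d/2}\le R^{-d/2}$.

Since $|\mathcal P|(|\mathcal P|-1)R^{-d/2}<1$, some $G$ changes every distance in $\mathcal P$ by a factor between $1/R$ and $R$. By Kirszbraun's theorem, its restriction to $\mathcal P$ extends to an $R$-Lipschitz map $F$ on the whole space. Suppose that $F(z)=F(z')$, and let $w,w'\in\mathcal P$ be within $\rho$ of $z,z'$. Then
$$\|w-w'\|_2\le R\,\|F(w)-F(w')\|_2\le2R^2\rho,$$
so $\|z-z'\|_2\le2\rho+2R^2\rho\le3R^2\rho$. ∎
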